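# THE HARDEST PARALLELOGRAM: SECOND-ORDER MINIMAX RISK FOR THE EXTREME VALUE INDEX

Claude

*Autonomous unpublished manuscript*

**Abstract.** Drees (2001) enclosed the asymptotic minimax risk of estimators of a positive extreme value index under zero-one loss between the risk in the hardest one-dimensional submodel and the risk of the best affine estimator. We locate the minimax risk within this gap for the envelope $At^\rho$, $\rho>0$, when first the sample size and then the standardized tolerated error tend to infinity. In this regime the lower bound has the form $\Phi(-z)$, and the upper bound exceeds it by about $\Phi(-(1+1/\rho)z)$. We show that the minimax risk exceeds it by $(C+o(1))z^{-2}e^{-\kappa z^2/2}$, with explicit constants $C>0$ and $\kappa>(1+1/\rho)^2$. Thus neither bound is sharp. To this order, four distributions are least favorable. Soft thresholding of the difference of two kernel estimators attains the order of the second term. The same expansion holds for estimating a Hölder function of order at most one at a point in white noise.

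*AMS subject classifications.* Primary 62C20, 62G32; secondary 62G05, 62G15.

*Key words and phrases.* Extreme value index, fixed-length confidence interval, hardest subproblem, second-order minimaxity, white noise, zero-one loss.

## 1. Introduction

Let $X_1,\dots,X_n$ be i.i.d. with distribution function $F$. Fix $A,\rho>0$ and $\gamma_1>\varepsilon>0$, and let $\mathscr F$ consist of all $F$ with

$$
F^{-1}(1-t)=t^{-\gamma}\exp\Big(\int_t^1\frac{\eta(x)}x\,dx\Big),\qquad |\gamma-\gamma_1|\le\varepsilon,\quad |\eta(t)|\le At^\rho .
$$

The optimal rate for estimating the extreme value index $\gamma=\gamma(F)$ is $d_n=A^{1/(2\rho+1)}n^{-\rho/(2\rho+1)}$ [Hall and Welsh (1984), Drees (2001)]. The shortest confidence interval of fixed length is therefore determined by

$$
R_n(a):=\inf_{\hat\gamma_n}\sup_{F\in\mathscr F}P_F^n\{|\hat\gamma_n-\gamma(F)|>ad_n\}.
$$

Drees (2001) related this problem to a white noise model and obtained two asymptotic bounds. The lower one is the largest minimax risk of a one-dimensional submodel, and rests on the solution of the bounded normal mean problem by Zeytinoglu and Mintz (1984). The upper one is the minimax risk among affine estimators. Numerically the two approach each other very quickly as $a$ grows. We ask where between them the minimax risk lies, and what estimator gets there.

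The method behind both bounds is due to Ibragimov and Khas'minskii (1985), Donoho and Liu (1991) and Donoho (1994). It compares affine and arbitrary procedures through one-dimensional submodels, and so cannot separate the minimax risk from the lower bound. For related problems, Korostelev (1996) and Puhalskii and Spokoiny (1998) found the logarithmic asymptotics of the error probability, on which the two bounds agree. Sacks and Strawderman (1982) showed that linear minimax estimators can be improved under quadratic loss. Armstrong and Kolesár (2018) obtained exactly minimax one-sided intervals in convex Gaussian models, along with efficiency bounds for two-sided ones. In extreme value theory, Sasaki and Wang (2024) and Zhou (2026) have constructed honest intervals building on the framework of Drees. To our knowledge, none of this work determines the position of the two-sided minimax risk between the bounds.

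We do so for $n\to\infty$ followed by $a\to\infty$, which is the regime of high confidence levels. For example, if $\rho=1$ and the lower bound is written as $\Phi(-z)$, the upper bound is $\Phi(-z)+(1+o(1))\Phi(-2z)$, whereas the minimax risk is

$$
\Phi(-z)+(0.109\ldots+o(1))\,z^{-2}e^{-16z^2/7}.
$$

The second term comes from a submodel of four points which form a parallelogram. We prove that the full nonparametric model is no harder than this submodel, even as regards the constant. The gain over affine estimators is numerically small, and the exact risk for fixed $a$ remains unknown.

Section 2 treats the white noise model. Section 3 carries the expansion over to the extreme value index and to confidence intervals. The proofs are given in Section 4.

## 2. The minimax risk in the white noise model

The limit experiment of Drees (2001) consists of observing

$$
dY(t)=h(t)\,dt+\gamma\,dW(t),\qquad t\ge0,
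$$

where $\gamma$ is known and $W$ is a standard Brownian motion. The drift $h$ ranges over the set $\mathscr H_\rho$ of bounded, square integrable functions with $|h(t)-h(0)|\le t^\rho$. Let $R(a)$ be the infimum of $\sup_hP_h\{|\hat\theta-h(0)|>a\}$ over all, possibly randomized, estimators. Put

$$
h_\xi(t):=(\xi-t^\rho)_+,\qquad L_\xi:=\frac{\int h_\xi\,dY}{\int h_\xi\,dt},\qquad s:=1+\frac1\rho,\qquad z:=\frac{\|h_a\|}{\gamma}=\frac{a^{1+1/(2\rho)}}\gamma\sqrt{\frac2{s(s+1)}} .
$$

The risk depends on $a$ and $\gamma$ only through $z$. We write $\Phi$ and $\varphi$ for the standard normal distribution function and density.

The known lower bound $R_{\rm seg}(a)$ is the supremum of the minimax risks of the segments $\{\lambda h:|\lambda|\le1\}$, $h\in\mathscr H_\rho$. The known upper bound is the minimax affine risk. By Theorem 3.1 of Drees (2001) it is attained by some $L_{\lambda a}$, and hence equals

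$$
R_{\rm aff}(a)=\min_{\lambda>0}\sum_{\pm}\Phi\Big(-z\lambda^{1/(2\rho)}\,\frac{2\rho+1\pm\lambda}{2\rho}\Big). \tag{2.1}
$$

**Lemma 2.1.** *If $2\Phi(-2^{1/(2\rho)}z)\le\Phi(-z)$, and so for all large $z$, then $R_{\rm seg}(a)=\Phi(-z)$. Moreover, $R_{\rm aff}(a)-\Phi(-z)\sim\Phi(-sz)$ as $z\to\infty$.*

The value $\Phi(-z)$ is the error in testing $h_a$ against $-h_a$. Every translate of this pair within the model is equally hard to test. Consider

$$
-h_{2a},\quad -g_a,\quad g_a,\quad h_{2a},\qquad\text{where } g_a:=h_{2a}-2h_a . \tag{2.2}
$$

These functions belong to $\mathscr H_\rho$ and take the values $-2a,0,0,2a$ at the origin. Both $(g_a,h_{2a})$ and $(-h_{2a},-g_a)$ are translates of $(-h_a,h_a)$. An estimator must solve both testing problems, and in each of them it must also protect the inner point of the other pair. The cost is governed by the circumradius of the triangle with vertices $-g_a,g_a,h_{2a}$, which is $\sqrt\kappa\,\|h_a\|$ in the following notation. Let

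$$
H:=\sqrt{2^{s+3}-(s+3)^2}, \tag{2.3}
$$

$$
r:=\frac{s^2-1+H^2}{2H},\qquad \kappa:=1+r^2=s^2+(H-r)^2,\qquad \tau:=\frac rH,
$$

$$
C:=\frac{\mathrm B\big(\tfrac12((s+1)\tau-1),\,2-\tau\big)}{8\pi H\tau(1-\tau)},
$$

where $\mathrm B$ is the beta function. We shall see that $H^2>s^2-1$. Hence $H/2<r<H$ and $\kappa>s^2$.

Our first result holds for every $a$.

**Theorem 2.1.** *For all $a,\rho>0$,*

$$
\Phi(-z)+\frac{e^{-\kappa z^2/2}}{4\pi z^2}\int_0^\infty\!\!\int_{-\infty}^\infty\min\{e^{-sp+(H-r)q},\,2e^{-rq}\sinh p\}\,e^{-(p^2+q^2)/(2z^2)}\,dq\,dp\ \le\ R(a)\ <\ R_{\rm aff}(a).
$$

The lower bound uses only the uniform prior on (2.2). The main result says that it is sharp to second order.

**Theorem 2.2.** *For every $\rho>0$, as $z\to\infty$,*

$$
R(a)=\Phi(-z)+(C+o(1))\,z^{-2}e^{-\kappa z^2/2}. \tag{2.4}
$$

*The upper bound can be realized with estimators that depend on the data only through $L_a$ and $L_{2a}$.*

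Thus $R(a)$ is exponentially closer to $R_{\rm seg}(a)$ than to $R_{\rm aff}(a)$. Some exponents are listed in Table 1.

**Table 1.** *Exponents of the excess over $\Phi(-z)$*

| $\rho$ | 1/4 | 1/2 | 1 | 2 |
|---|---|---|---|---|
| best affine estimator ($s^2$) | 25 | 9 | 4 | 2.25 |
| minimax ($\kappa$) | 61.75 | 12.57 | 4.57 | 2.38 |

Attaining the constant $C$ requires a delicate construction, but the order of the second term is reached by a simple rule. Write $\operatorname{soft}(x;c):=\operatorname{sgn}(x)(|x|-c)_+$.

**Theorem 2.3.** *As $z\to\infty$, the estimator*

$$
\tilde\theta:=L_a+\frac1{1-2^{-s}}\operatorname{soft}\big(L_{2a}-L_a;\,(1-2^{-1/\rho})a\big)
$$

*has maximal risk $\Phi(-z)+O(z^{-2}e^{-\kappa z^2/2})$.*

**Remark.** This is a limited translation rule in the sense of Efron and Morris (1971). When the two estimators disagree strongly, it moves *towards* the one with the larger maximal bias. A jackknife bias correction would move in the opposite direction.

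For large $z$ the minimax affine estimator essentially uses the path on $[0,a^{1/\rho}]$, while $\tilde\theta$ uses an interval $2^{1/\rho}$ times as long. None of this longer interval can be spared. Let $R_T(a)$ be the minimax risk when only $[0,Ta^{1/\rho}]$ is observed, and put

$$
D_T^2:=2s(s+1)\int_1^T(2-t^\rho)_+^2\,dt,\qquad H_T^2:=s^2-1+D_T^2 .
$$

**Theorem 2.4.** *For every $T\in(1,\infty]$, expansion (2.4) holds for $R_T(a)$, with $H$ replaced by $H_T$ in the definitions of $\kappa$ and $C$. The resulting exponent $s^2+D_T^4/(4H_T^2)$ increases strictly from $s^2$ to $\kappa$ as $T$ runs from $1$ to $2^{1/\rho}$, and is constant thereafter.*

The expansion also applies to the classical problem of estimating a Hölder function at a point.

**Corollary 2.1.** *Let $0<\beta\le1$. Suppose that a function $h$ on $\mathbb R^d$ with $|h(t)-h(t')|\le|t-t'|^\beta$ is observed in white noise of level $\gamma$. Then the minimax risk for $h(0)$ under the same loss satisfies (2.4), with $\rho=\beta/d$ and $z=\|(a-|\cdot|^\beta)_+\|/\gamma$.*

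## 3. The minimax risk for the extreme value index

Let $k_n:=d_n^{-2}$, and let $Z_i:=i\log(X_{n-i+1:n}/X_{n-i:n})$ be the scaled log-spacings. The counterpart of $L_\xi$ is the kernel estimator of Csörgő, Deheuvels and Mason (1985),

$$
\hat\gamma_{n,\xi}:=\frac{\sum_ih_\xi(i/k_n)Z_i}{\sum_ih_\xi(i/k_n)} .
$$

The counterpart of $\tilde\theta$ is

$$
\tilde\gamma_n:=\hat\gamma_{n,a}+\frac1{1-2^{-s}}\operatorname{soft}\big(\hat\gamma_{n,2a}-\hat\gamma_{n,a};\,(1-2^{-1/\rho})ad_n\big).
$$

It is based on about $(2a)^{1/\rho}k_n$ upper order statistics and does not involve $\gamma_1$ or $\varepsilon$.

**Theorem 3.1.** *Put $z:=\|h_a\|/(\gamma_1+\varepsilon)$. As $a\to\infty$, both $\liminf_nR_n(a)$ and $\limsup_nR_n(a)$ have the expansion (2.4). Furthermore,*

$$
\limsup_{n\to\infty}\sup_{F\in\mathscr F}P_F^n\{|\tilde\gamma_n-\gamma(F)|>ad_n\}=\Phi(-z)+O(z^{-2}e^{-\kappa z^2/2}).
$$

Let $a^*(\alpha):=\inf\{a:\limsup_nR_n(a)\le\alpha\}$. This is the smallest standardized half-length of a fixed-length confidence interval with uniform asymptotic level $1-\alpha$. Let $a_0(\alpha)$ be the value of $a$ at which $z$ equals $z_\alpha:=\Phi^{-1}(1-\alpha)$. For small $\alpha$ it is the lower bound furnished by one-dimensional submodels.

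**Corollary 3.1.** *As $\alpha\to0$,*

$$
\frac{a^*(\alpha)}{a_0(\alpha)}-1\sim\frac{2\rho}{2\rho+1}\sqrt{2\pi}\,C\,z_\alpha^{-3}e^{-(\kappa-1)z_\alpha^2/2}=\alpha^{\kappa-1+o(1)}.
$$

By Lemma 2.1, the same calculation gives $\alpha^{s^2-1+o(1)}$ for the affine bound. For $\rho=1$ the two exponents are $25/7$ and $3$. This explains why the ratios for the affine estimator in Table 1 of Drees (2001) are so close to one.

## 4. Proofs

Throughout, $N$ is standard normal. We often use the inequality

$$
\Phi(-x-y)\le e^{-xy}\Phi(-x),\qquad x,y\ge0. \tag{4.1}
$$

**Proof of Lemma 2.1.** Testing $h_\xi$ against $-h_\xi$ and letting $\xi\downarrow a$ gives $R_{\rm seg}\ge\Phi(-z)$.

Conversely, let $h(0)=\xi>0$. Then $\|h\|\ge\|h_\xi\|$. On the segment generated by $h$ there is therefore an unbiased normal estimator with standard deviation at most $(a/z)(a/\xi)^{1/(2\rho)}$.

- If $\xi\le a$, the estimator $0$ has no risk.
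- If $a<\xi\le2a$, truncate the unbiased estimator to $[-a,a]$. At each parameter value it can then err on one side only, so its risk is at most $\Phi(-z)$.
- If $\xi>2a$, the risk of the unbiased estimator is at most $2\Phi(-2^{1/(2\rho)}z)$.

For the second assertion, $\lambda=1$ in (2.1) gives $R_{\rm aff}\le\Phi(-z)+\Phi(-sz)$. The function $\lambda^{1/(2\rho)}(2\rho+1-\lambda)/(2\rho)$ has its unique maximum $1$ at $\lambda=1$, and this maximum is nondegenerate. So the term with the minus sign is always at least $\Phi(-z)$. At the minimizer it is at most $\Phi(-z)+\Phi(-sz)$, which forces $|\lambda-1|$ to be exponentially small in $z^2$. The other term is then asymptotic to $\Phi(-sz)$. □

**Coordinates.** We treat Theorems 2.1–2.4 together, with a horizon $T\in(1,\infty]$, and write $H$ for $H_T$. By rescaling we may take $a=1$. Let $u(t):=t^\rho$ and $\langle f,g\rangle:=\int_0^Tfg\,dt/\|h_1\|^2$. Note that $\int h_1=1/s$ and $\|h_1\|^{-2}=s(s+1)/2$.

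The function $K:=h_2-h_1$ is nonnegative. It equals $1$ on $[0,1]$ and $(2-u)_+$ beyond. Hence $\langle K,h_1\rangle=(s+1)/2$ and $\langle K,K\rangle=s(s+1)/2+D_T^2/4$. It follows that

$$
2K=(s+1)e_1+He_2,
$$

where $e_1:=h_1$ and $e_2$ are orthonormal. If $T\ge2^{1/\rho}$, then $\langle h_2,h_2\rangle=2^{s+1}$, so $H_T$ agrees with (2.3). In particular, $H^2>s^2-1$.

The inner products with $(e_1,e_2)$ are

$$
h_2:\Big(\frac{s+3}2,\frac H2\Big),\quad g_1:\Big(\frac{s-1}2,\frac H2\Big),\quad u-1:(-1,b),\quad 1:\Big(\frac{s+1}2,\,b+\frac H2\Big). \tag{4.2}
$$

Here $b:=\langle u-1,e_2\rangle$ is positive, because $u-1=-e_1$ on $[0,1]$, while $e_2=2(2-u)_+/H$ on $(1,T]$. The last entry follows from $1=(u-1)+h_2$ on $[0,2^{1/\rho}]$.

The statistics $Y_j:=\int e_j\,dY/\|h_1\|^2$, $j=1,2$, are independent and normal, with means $\langle h,e_j\rangle$ and variance $z^{-2}$. Finally, put

$$
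E_z:=\frac{e^{-\kappa z^2/2}}{2\pi z^2}.
$$

**Proof of Theorem 2.1.** *Lower bound.* Use the functions (2.2) with some $a'>a$ in place of $a$. A correct answer under $h_{2a'}$ implies $\hat\theta>a$, which is an error under $\pm g_{a'}$. The symmetric statement holds for $-h_{2a'}$. Add the four risks and let $a'\downarrow a$. Writing $p_h$ for the densities, we get

$$
R_T\ge\frac12\int\min(p_{h_2},p_{g_1}+p_{-g_1})=\Phi(-z)+\frac12\int\min\{p_{-g_1},(p_{h_2}-p_{g_1})_+\}.
$$

The pair $(Y_1,Y_2)$ is sufficient for these functions. After subtracting the coordinates of $K$, the means under $h_2$, $g_1$ and $-g_1$ are $(1,0)$, $(-1,0)$ and $(-s,-H)$. Substitute $(p/z^2,-r-q/z^2)$ for the variable of integration. The three densities become $E_ze^{-(p^2+q^2)/(2z^2)}$ times

$$
e^{p-rq},\qquad e^{-p-rq},\qquad e^{-sp+(H-r)q},
$$

respectively. This is the asserted bound.

*Strict upper bound* (for $T=\infty$ and general $a$). Let $L=L_\xi$ be the minimax affine estimator, and let $L'$ be the increment of $Y$ over a unit interval to the right of $\xi^{1/\rho}$. With $\theta=h(0)$, the errors $L-\theta$ and $L'-\theta$ are independent and normal, with fixed variances and bounded means.

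Put $f(y):=\operatorname{sgn}(y)\min\{(|y|-M)_+,a\}$, and let $\hat\theta$ be the root $x$ of $L-x+f(L'-x)=0$. Then $\hat\theta>\theta+a$ if and only if $L-\theta-a+f(L'-\theta-a)>0$. Passing from $L$ to $\hat\theta$ can create an upward error only if $L'-\theta>M+a$. It removes one if $a<L-\theta\le2a$ and $L'-\theta<-M$. Downward errors are symmetric. Thus the risk changes by at most

$$
P\{|L'-\theta|>M+a\}-c\,P\{|L'-\theta|>M\},
$$

where $c>0$ depends on neither $h$ nor $M$. For large $M$ this is negative and bounded away from $0$, uniformly in $h$. □

**The constant.** Let $\psi_*$ be the inverse of $p\mapsto sp+\log(2\sinh p)$, $p>0$, and let $\psi_0(w):=w_+/(s+1)$. Both functions are nondecreasing with Lipschitz constant $1/(s+1)$, and both satisfy $w_+/(s+1)\le\psi(w)\le e^w/2$. For $\psi\in\{\psi_*,\psi_0\}$ define

$$
c_1:=\iint_{0<p<\psi(Hq)}e^{p-rq},\qquad c_2:=\iint_{0<p<\psi(Hq)}e^{-p-rq},\qquad c_3:=\iint_{p>\psi(Hq)}e^{-sp+(H-r)q}.
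$$

These are finite, since $H/2<r<H$ and $s>1$.

For $\psi=\psi_*$, the curve $p=\psi_*(Hq)$ is where the two terms of the minimum in Theorem 2.1 agree. By monotone convergence, the double integral there tends to $2\Lambda:=c_1-c_2+c_3$. Integrating over $q$ first gives $c_1-c_2=J/r$ and $c_3=J/(H-r)$, where

$$
J=\int_0^\infty e^{-s\tau p}(2\sinh p)^{1-\tau}\,dp=\tfrac12\,\mathrm B\big(\tfrac12((s+1)\tau-1),\,2-\tau\big).
$$

Hence $\Lambda=2\pi C$, and

$$
R_T\ge\Phi(-z)+(\Lambda+o(1))E_z. \tag{4.3}
$$

**A family of estimators.** As in Huber (1968), we invert a monotone family of tests. Let $f$ be odd and Lipschitz, with $f'\ge-(s+1)/(4b+2H)$. Let $\hat\theta_f$ be the unique root $x$ of the strictly decreasing function

$$
Y_1-\frac{s+1}2x+f\Big(Y_2-\Big(b+\frac H2\Big)x\Big). \tag{4.4}
$$

Let $h=\theta+\eta$ with $\eta$ measurable and $|\eta|\le u$. Denote the coordinates of $\eta-1$ by $(x,y)$, and those of $-\eta-1$ by $(x',y')$. Then

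$$
P_h\{|\hat\theta_f-\theta|\ge1\}=\Pi(x,y)+\Pi(x',y'),\qquad \Pi(x,y):=\mathbb E\,\Phi\big(z(x+f(y+N/z))\big).
$$

By (4.2), and because $e_1\ge0$ and $K\ge0$,

$$
x+x'=-s-1,\qquad y+y'=-2b-H,\qquad x\le-1,\qquad (s+1)(x+1)+H(y-b)\le0. \tag{4.5}
$$

The two inequalities also hold for $(x',y')$. In particular, both points stay in a fixed compact set.

Put $\Gamma:=((s+1)^2+H^2)^{1/2}$. Expanding both sides shows that

$$
(s(s+1)+H^2)^2>(s^2+H^2/4)\Gamma^2,
$$

and the right-hand side exceeds $\kappa\Gamma^2$. We can therefore fix $\nu\in(H/2,r)$, arbitrarily close to $r$, such that

$$
s(s+1)+H^2-H(r-\nu)>\sqrt\kappa\,\Gamma. \tag{4.6}
$$

With $\nu':=(\nu+r)/2$, define

$$
m(v):=z^{-2}\big[\psi(z^2H(v-r))-\psi(z^2H(\nu'-r))\big]_+,\qquad f(y):=(m+\zeta)(y-b)-(m+\zeta)(-y-b).
$$

For $\psi=\psi_0$ we take $\zeta=0$. For $\psi=\psi_*$ we take

$$
\zeta:=\frac{E_z}{z\varphi(z)}\big(c_3\beta_{H-r}-c_2\beta_\nu-\Lambda\chi\big),\qquad \beta_\mu(v):=\frac{z^2(1-z^3|v-\mu|)_+}{\varphi(z\mu)}.
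$$

Here $\chi$ is a fixed Lipschitz function with values in $[0,1]$, which equals $1$ near $0$ and is supported in $(-b,\nu)$. With $\psi=\psi_*$, the term $m$ imitates the Bayes test for (2.2). The term $\zeta$ shifts risk between the two members of a hardest pair, and to first order it leaves the sum of their risks unchanged.

Since $0<H-r<\nu<r$, we have $|\zeta|,|\zeta'|\le\delta_z:=e^{-cz^2}$ for some $c>0$ and all large $z$. Also, $\zeta$ is supported in $(-b,\nu')$, whereas $m$ vanishes on $(-\infty,\nu']$. Consequently

$$
-\delta_z\le f'\le\frac H{s+1},\qquad f(y)\le\max\Big\{\delta_z,\ \frac H{s+1}(y-b-\nu')\Big\}, \tag{4.7}
$$

and $\hat\theta_f$ is well defined for large $z$.

**Proposition 4.1.** *Uniformly over all $h=\theta+\eta$ with $|\eta|\le u$, as $z\to\infty$,*

$$
P_h\{|\hat\theta_f-\theta|\ge1\}\le\Phi(-z)+\begin{cases}O(E_z),&\psi=\psi_0,\\[2pt] \big(\Lambda+c_2(1-\nu/r)+o(1)\big)E_z,&\psi=\psi_*.\end{cases}
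$$

**Proof.** By symmetry we may assume that $x=-1-\Delta$ and $x'=-s+\Delta$, with $0\le\Delta\le(s-1)/2$.

*Step 1: the case $\Delta\ge z^{-3}$.* By (4.7),

$$
\Pi(x,y)\le\Phi(z(x+\delta_z))+\bar\Pi(x,y),\qquad \bar\Pi(x,y):=\Phi\big(z[(s+1)x+H(y-b-\nu')]/\Gamma\big).
$$

By (4.5), at both points $\bar\Pi\le\Phi(-\omega z)$, where $\omega:=(s+1+H\nu')/\Gamma$. We have $\omega>1$ because $\nu'>H/2$. So the risk is at most

$$
\Phi(-z(1+z^{-3}-\delta_z))+\Phi\big(-z(\tfrac{s+1}2-\delta_z)\big)+2\Phi(-\omega z).
$$

By (4.1), the first term is at most $\Phi(-z)(1-1/(2z))$ for large $z$. The other terms are exponentially smaller than $\Phi(-z)$. Hence the risk is at most $\Phi(-z)$.

*Step 2: decomposition for $\Delta<z^{-3}$.* Put

$$
y_0:=y-(s+1)\Delta/H,\qquad v:=y_0-b,\qquad v':=-y_0-b.
$$

Then $v\le0$ by (4.5), and $v+v'=-2b$. Define

$$
\begin{aligned}
I_1(v)&:=\mathbb E\,\Phi\big(-z(1-m(v+N/z))\big)-\Phi(-z),\\
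I_2(v)&:=\Phi(-z)-\mathbb E\,\Phi\big(-z(1+m(v+N/z))\big),\\
I_3(v)&:=\mathbb E\,\Phi\big(-z(s-2z^{-3}+m(H-v+N/z))\big),\\
S(v)&:=z\varphi(z)\,\mathbb E\,\zeta(v+N/z),
\end{aligned}
$$

and let $\bar S$ be defined like $S$ with $|\zeta|$ in place of $\zeta$. The functions $I_j$ are nonnegative and nondecreasing.

The upper bound on $f'$ gives $\Pi(x,y)\le\Pi(-1,y_0)$. The four summands of $f$ have disjoint supports, and uniformly in the argument of $\zeta$,

$$
\Phi(z(-1\pm\zeta))-\Phi(-z)=\pm z\varphi(z)\zeta\,(1+o(1)).
$$

Therefore

$$
\Pi(x,y)-\Phi(-z)\le I_1(v)-I_2(v')+S(v)-S(v')+o\big(\bar S(v)+\bar S(v')\big).
$$

For the second point, split according to whether $y'+N/z>b+\nu'$. On this event we use the second bound in (4.7). On its complement we use $f(\cdot)\le\delta_z-m(-\cdot-b)$. Since $-y'-b\ge H-v'$, this yields

$$
\Pi(x',y')\le I_3(v')+\bar\Pi(x',y'),\qquad \bar\Pi(x',y')=\Phi\big(-z[s(s+1)+H(H+2b+\nu'-v')]/\Gamma\big).
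$$

On $[r_z,\infty)$, where $r_z:=r+z^{-2}$, the function $z^2m$ is bounded away from $0$. So (4.1) gives, for some $c'>0$ and all arguments $t$,

$$
I_2(t)\ge c'\,\Phi(-z)\,\Phi(z(t-r_z)). \tag{4.8}
$$

If $v'\le r$, then $\bar\Pi(x',y')=o(E_z)$ by (4.6). If $v'>r$, then $\bar\Pi(x',y')\le\Phi(-\omega z)=o(I_2(v'))$ by (4.8). Altogether, the risk exceeds $\Phi(-z)$ by at most

$$
I_1(v)+S(v)+I_3(v')-S(v')-(1-o(1))I_2(v')+o\big(E_z+\bar S(v)+\bar S(v')\big). \tag{4.9}
$$

*Step 3: local asymptotics.* Suppose that $z^2t\to w\in\mathbb R$. Write each $I_j(t)$ as a bivariate normal integral, and substitute $(\mp p/z^2,\ r+q/z^2)$ as in the proof of Theorem 2.1. We have $z^2m(r+q/z^2)\to\psi(Hq)$, and for large $z$ this quantity lies between $\psi(Hq)-\frac12$ and $\psi(Hq)$. Dominated convergence gives

$$
\frac{I_1(t)}{E_z}\to c_1e^{rw},\qquad \frac{I_2(t)}{E_z}\to c_2e^{rw},\qquad \frac{I_3(t)}{E_z}\to c_3e^{(H-r)w}. \tag{4.10}
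$$

By monotonicity, all three ratios tend to $0$ if $z^2t\to-\infty$. Moreover, uniformly for bounded $t$,

$$
\mathbb E\,\beta_\mu(t+N/z)=(1+o(1))\,e^{z^2(\mu t-t^2/2)}. \tag{4.11}
$$

*Step 4: conclusion for $\psi=\psi_*$.* It suffices to bound (4.9), divided by $E_z$, along sequences for which $z^2v\to w\in[-\infty,0]$ and $z^2v'\to w'\in[-\infty,\infty]$. As $v+v'=-2b$, at least one of $w,w'$ equals $-\infty$. There are four cases.

(a) If $w$ is finite, then $v\to0$ and $v'\to-2b$. By (4.10) and (4.11), the limit is

$$
c_1e^{rw}-c_2e^{\nu w}+c_3e^{(H-r)w}-\Lambda\ \le\ c_1-c_2+c_3-\Lambda=\Lambda .
$$

The inequality holds because $w\le0$, $\nu<r$ and $c_1\ge c_2$.

(b) If $w'$ is finite, then $v'\to0$ and $v\to-2b$. The terms containing $c_3$ cancel, and the limit is

$$
\Lambda+c_2(e^{\nu w'}-e^{rw'})\le\Lambda+c_2(1-\nu/r).
$$

Here we used $t^\lambda\le1-\lambda+\lambda t$ for $t>0$ and $0<\lambda<1$.

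(c) If $w=w'=-\infty$, only the terms containing $\chi$ remain. They contribute at most $\Lambda$.

(d) Let $w'=+\infty$. Then $I_1(v)+\bar S(v)=O(E_z)$. Further, $I_3(t)+\bar S(t)=\mathbb E\,\phi(t+N/z)$ for a function $\phi\ge0$ that is constant on $[r,\infty)$. For $y\le r_z$, the ratio $\varphi(z(y-t))/\Phi(z(t-r_z))$ decreases in $t$, by the monotone likelihood ratio of the normal family. Hence

$$
Q(t):=\frac{E_z+I_3(t)+\bar S(t)}{\Phi(-z)\,\Phi(z(t-r_z))}
$$

is nonincreasing. For fixed $M>0$, the denominator at $t=M/z^2$ is asymptotic to $E_ze^{r(M-1)}/r$. So (4.10) and (4.11) give

$$
\limsup Q(M/z^2)\le\text{const.}\,e^{-(r-\nu)M},
$$

with a constant independent of $M$. It follows that $Q(v')\to0$. By (4.8), the term $-I_2(v')$ dominates all others, and (4.9) is eventually negative.

*Step 5: conclusion for $\psi=\psi_0$.* Now $S=\bar S=0$. In cases (a)–(c) the limit is at most $c_1$, $\sup_{w'}(c_3e^{(H-r)w'}-c_2e^{rw'})$ and $0$, respectively. The supremum is finite because $0<H-r<r$ and $c_2>0$. Case (d) is unchanged. □

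**Proof of Theorems 2.2 and 2.4.** Combine (4.3) with Proposition 4.1 and let $\nu\uparrow r$. Note that $c_2$ does not depend on $\nu$. For $T=\infty$, the pair $(Y_1,Y_2)$ is a linear function of $(L_1,L_2)$. The formula for the exponent follows from $H-r=D_T^2/(2H)$, and it is strictly increasing in $D_T$. □

**Proof of Theorem 2.3.** For $\psi=\psi_0$ we have $f(y)=\frac H{s+1}\operatorname{soft}(y;b+r)$. So (4.4) is the median of three decreasing affine functions of $x$, and its root is the median of their roots. These roots are $L_1$ and $L'\pm c$, where $L':=\int K\,dY/\int K$ and, by (4.2),

$$
c=\frac{H(b+r)}{2\langle1,K\rangle}=1-\frac{\int h_1}{\int K}.
$$

Since $\int h_2=2^s\int h_1$, we obtain

$$
c=\frac{1-2^{1-s}}{1-2^{-s}},\qquad L'-L_1=\frac{L_2-L_1}{1-2^{-s}}.
$$

Thus $\hat\theta_f=L_1+\operatorname{soft}(L'-L_1;c)=\tilde\theta$, and Proposition 4.1 applies. □

**Proof of Corollary 2.1.** Take $u(t)=|t|^\beta$ on $\mathbb R^d$. The integral of any function of $u$ is a fixed multiple of the corresponding integral for $t^{\beta/d}$ on the half-line. So the normalized coordinates (4.2) are unchanged. The upper bound uses only $|h-h(0)|\le u$. The four functions used in the lower bound are 1-Lipschitz functions of $u$, and hence belong to the Hölder class. □

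**Proof of Theorem 3.1.** Corollary 2.2 of Drees (2001) states that $\liminf_nR_n(a)$ is at least the white noise minimax risk $R(a)$, for every noise level $\gamma$ with $|\gamma-\gamma_1|<\varepsilon$. Apply Theorem 2.1, let $\gamma\uparrow\gamma_1+\varepsilon$, and evaluate the integral as for (4.3). This gives the lower bound.

For the upper bounds, fix a large $a$ and an arbitrary sequence $F_n\in\mathscr F$, with associated functions $\eta^{(n)}$. The rescaled functions $\eta_n(t):=\eta^{(n)}(k_nt/n)/d_n$ satisfy $|\eta_n|\le u$. Passing to a subsequence, we may assume that $\gamma(F_n)\to\gamma$, and that $\eta_n\to\eta$ weakly in $L_2[0,(2a)^{1/\rho}]$ with $|\eta|\le u$.

Write $X_i=F_n^{-1}(1-U_i)$ with uniform $U_i$. By Rényi's representation, the variables $V_i:=i\log(U_{i+1:n}/U_{i:n})$ are i.i.d. standard exponential. Put $G_n(t):=k_n^{-1}\#\{i:U_i\le k_nt/n\}$ and $j_\xi(t):=th_\xi(t)$. Then

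$$
\frac1{k_n}\sum_ih_\xi(i/k_n)Z_i=\frac{\gamma(F_n)}{k_n}\sum_ih_\xi(i/k_n)V_i+d_n\int_0^{n/k_n}j_\xi(G_n(t))\,\eta_n(t)\,\frac{dt}t .
$$

The function $j_\xi$ is Lipschitz with compact support. The monotone function $G_n$ converges in probability to the identity, locally uniformly. Also $|\eta_n(t)|/t\le t^{\rho-1}$, which is locally integrable. Hence, for $\xi\le2a$, the last integral tends to $\int h_\xi\eta$ in probability. The central limit theorem now shows that

$$
d_n^{-1}\big(\hat\gamma_{n,a}-\gamma(F_n),\ \hat\gamma_{n,2a}-\gamma(F_n)\big)
$$

converges weakly to $(L_a,L_{2a})$ under drift $\eta$ and noise level $\gamma$.

In the original scale, the estimators of Proposition 4.1 have the form $\Psi_z(L_a,L_{2a})$. The function $\Psi_z(l,l')$ is jointly continuous in $(z,l,l')$ and equivariant under a common shift of $l$ and $l'$. Let $\check\gamma_n$ be $\hat\gamma_{n,a}$ truncated to $[\gamma_1-\varepsilon,\gamma_1+\varepsilon]$, put $\hat z:=\|h_a\|/\check\gamma_n$, and estimate $\gamma(F_n)$ by

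$$
d_n\Psi_{\hat z}(\hat\gamma_{n,a}/d_n,\ \hat\gamma_{n,2a}/d_n).
$$

By the continuous mapping and portmanteau theorems, the limit superior of its risk is bounded by the right-hand side in Proposition 4.1, evaluated at $\|h_a\|/\gamma\ge z$. Both $\Phi(-z)$ and $E_z$ decrease in $z$, so the bound at $z$ holds uniformly over $\mathscr F$.

Taking $\psi=\psi_*$, and letting $a\to\infty$ and then $\nu\uparrow r$, proves the first assertion. The choice $\psi=\psi_0$ yields $\tilde\gamma_n$ and proves the second. □

**Proof of Corollary 3.1.** For fixed $x>0$, take $z=z_\alpha+xE_{z_\alpha}/\varphi(z_\alpha)$. By Theorem 3.1, $\limsup_nR_n(a)$ then equals

$$
\alpha+(\Lambda-x+o(1))E_{z_\alpha}.
$$

The risk is nonincreasing in $a$, so $a^*(\alpha)$ corresponds to $x=\Lambda+o(1)$. The assertion follows because $a$ is proportional to $z^{2\rho/(2\rho+1)}$ and $\Lambda=2\pi C$. □
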